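# Consistent compression schemes, cofinality, and o-minimal structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson and Laskowski showed that a family of sets defined with $m$ parameters in an o-minimal structure has an extended compression scheme of size $m$, and a consistent (that is, proper) one of size $2m$. We show that the number of extra points needed for consistency is at most the number of distinct cofinalities, below the cardinality of the structure, that occur in the underlying order.

The optimal size turns out to be $m$ in every countable or saturated structure, and $m+1$ in every structure on the real line. Each value from $m$ to $2m$ is optimal for some dense linear order.

In expansions of ordered groups, $m+1$ points suffice and the reconstruction can be made definable.

## 1 Introduction

A sample compression scheme, in the sense of Littlestone and Warmuth [12] (see also [9]), replaces a finite labeled sample by a bounded number of its points, from which all the labels can be recovered. Often one wants more than the labels. If the concepts form a parameterized family, one would like to recover an actual parameter that fits the sample. We ask how many additional points this costs in an o-minimal structure, and what feature of the structure is responsible for the cost.

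We use the terminology of Johnson and Laskowski [11]. Identify sets with their characteristic functions, and call the restriction of a member of $\mathfrak C\subseteq{}^X\{0,1\}$ to a finite nonempty set a *sample*.

**Definition** An *extended $d$-compression* of $\mathfrak C$ is given by a finite set $\mathcal R$ of functions $\rho:X^d\to{}^X\{0,1\}$ such that every sample $f$ is a restriction of $\rho(\bar a)$ for some $\rho\in\mathcal R$ and $\bar a\in\operatorname{dom}(f)^d$. It is *consistent* if every $\rho$ takes its values in $\mathfrak C$.

Throughout, $\mathcal M=(M,<,\dots)$ is an o-minimal expansion of a dense linear order without endpoints, and definability allows constants from $M$. A formula $\varphi(\bar x;\bar y)$ with $\lg(\bar x)=k$ and $\lg(\bar y)=m$ gives the family
$$\mathfrak C_\varphi=\{\varphi(M^k;\bar c):\bar c\in M^m\}.$$
For $m\ge1$, let $c_{\mathcal M}(m)$ be the least $d\geq 1$ such that every such family has a consistent $d$-compression.

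It is proved in [11] that $\mathfrak C_\varphi$ has an extended $m$-compression and that $c_{\mathcal M}(m)\le 2m$. The first result was extended to weakly o-minimal theories in [3], but we know of no published improvement of the second. Recently Chernikov [7] proved that every class of VC dimension $v$ has a consistent compression of size $2^{O(v)}$, and Hanneke and Shaeiri [10] showed that exponential size can be necessary. These results do not determine $c_{\mathcal M}(m)$, since the VC dimension of $\mathfrak C_\varphi$ is not bounded in terms of $m$.

An example shows what is involved. Suppose that the sample imposes lower and upper bounds on a single parameter $y$, the tightest being $u<y<v$. An ordinary compression keeps $u$ and answers as though $y$ were infinitesimally larger than $u$. A consistent one must name a point of $(u,v)$. Over $\mathbb Q$, one endpoint is still enough. Enumerate $\mathbb Q$, keep whichever of $u,v$ comes later, and move from it so little that no earlier rational is reached. Over $\mathbb R$, we will see that no rule of any kind succeeds with one endpoint.

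So the answer depends on the order, and not only on the theory. Let $\Lambda(\mathcal M)$ be the set of cardinals that occur as the cofinality of an interval $(-\infty,e)$ with $e\in M\cup\{+\infty\}$, or as the coinitiality of an interval $(e,+\infty)$ with $e\in M\cup\{-\infty\}$. These are infinite regular cardinals, none larger than $|M|$. Put
$$r(\mathcal M)=\bigl|\{\lambda\in\Lambda(\mathcal M):\lambda<|M|\}\bigr|.$$

We prove three theorems.

**Theorem 1.1.** *For every o-minimal structure $\mathcal M$ and every $m\ge1$,*
$$m\le c_{\mathcal M}(m)\le m+\min(m,r(\mathcal M)).$$
*In particular, $c_{\mathcal M}(m)=m$ if $\mathcal M$ is countable or saturated.*

In the proof, $m$ sample points determine an infinitesimal parameter that fits the sample. One further point for each cofinality tells us how to replace it by an actual parameter. A careful choice of the first $m$ points makes the cofinality $|M|$ free.

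**Theorem 1.2.**

1. *If $(M,<)$ is the real line, or any uncountable order with a countable dense subset, then $c_{\mathcal M}(m)=m+1$ for all $m$.*
2. *For every integer $r\ge0$ there is a dense linear order $\mathcal M$ with $r(\mathcal M)=r$ and $c_{\mathcal M}(m)=m+\min(m,r)$ for all $m$.*

Thus Theorem 1.1 is sharp for every $m$ and $r$, and the bound $2m$ of [11] cannot be improved for o-minimal structures in general. For each $m$, all the lower bounds are witnessed by one formula in the language of order. The optimal size for this formula therefore takes every value from $m$ to $2m$ in models of a single complete theory. Ordinary compression, by contrast, depends only on the finite restrictions of a class [6].

**Theorem 1.3.** *If $\mathcal M$ expands an ordered group, then every $\mathfrak C_\varphi$ with $\lg(\bar y)=m$ has a consistent $(m+1)$-compression in which the parameter of the reconstructed set is given by one of finitely many definable functions of the retained points. For such compressions, $m+1$ cannot be replaced by $m$.*

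For example, consider a feedforward network with $w$ weights and the standard sigmoid, which is definable in the real exponential field. Weights fitting any realizable sample can be recovered definably from $w+1$ sample points and a number of bits that depends only on the architecture. The bound from [11] is $2w$.

## 2 Consistent compression schemes and selectors

It is convenient to work in the space of parameters. Let $(S_a)_{a\in X}$ be a definable family of subsets of $M^m$, with $X$ a definable set. Single letters may denote tuples. Finitely many labels can be coded by elements of $M$, so we also use index sets such as $X\times\{1,\dots,N\}$. For $A\subseteq X$ write $S_A=\bigcap_{a\in A}S_a$. Call $A$ *solvable* if it is finite and nonempty and $S_A\ne\emptyset$.

**Definition** A *$d$-selector* for $(S_a)_{a\in X}$ is a finite set of functions $\sigma:X^d\to M^m$ such that, for every solvable $A$, we have $\sigma(\bar a)\in S_A$ for one of the functions $\sigma$ and some $\bar a\in A^d$. It is *definable* if each $\sigma$ is definable.

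When constructing a selector we specify only the values that are used. All other values can be a fixed point of $M^m$.

**Proposition 2.1.** *For $d\ge1$, we have $c_{\mathcal M}(m)\le d$ if and only if every definable family of subsets of $M^m$ has a $d$-selector.*

*Proof.* Given $\varphi$, let $S_{(a,1)}=\varphi(a;M^m)$ and let $S_{(a,0)}$ be its complement. The graph $A$ of a sample is solvable, and $S_A$ is the set of parameters that fit the sample. A $d$-selector therefore gives a consistent $d$-compression, with the labels of the $d$ retained points absorbed into the choice of reconstruction function.

Conversely, given $(S_a)$, let $\varphi(x;y)$ say that $x\in X$ and $y\in S_x$. The constant function $1$ on a solvable set is a sample for $\mathfrak C_\varphi$. Choosing a parameter for each value of each reconstruction function turns a consistent $d$-compression into a $d$-selector. $\square$

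Under this translation, definable selectors correspond to the compressions of Theorem 1.3.

We use the following standard results, for which see Chapters 3–5 of [8]. By a *component* we always mean a definably connected component.

**Fact 2.2.**

1. *The members of a definable family can be partitioned, uniformly definably, into boundedly many cells on which finitely many given uniformly definable functions are continuous.*
2. *Cells are definably connected. A definable set has finitely many components, each definable and relatively open and closed.*
3. *If $S\subseteq W$ are definable and $W\neq\emptyset$, the boundary of $S$ relative to $W$ has dimension less than $\dim W$.*
4. *Every definable family has finite VC dimension.*

**Lemma 2.3.** *Let $m,d\geq1$. Suppose that every definable family of subsets of $M^{m-1}$ has a $(d-1)$-selector, and every definable family of open subsets of $M^m$ has a $d$-selector. Then every definable family of subsets of $M^m$ has a $d$-selector. The same holds with definable selectors throughout.*

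*Proof.* Decompose the boundary of $S_b$ uniformly into sets $W_{b,1},\dots,W_{b,N}$, each empty or a non-open cell. We may arrange that for each $i$ one coordinate projection $\pi_i:M^m\to M^{m-1}$ is injective on every $W_{b,i}$. Put
$$S'_{(b,i,a)}=\pi_i(W_{b,i}\cap S_a).$$

Let $A$ be solvable and let $c\in S_A$. If $c$ is interior to every $S_a$ with $a\in A$, use a $d$-selector for the family of interiors. Otherwise $c\in W_{b,i}$ for some $b\in A$ and some $i$, so $\{(b,i)\}\times A$ is solvable for $S'$. Since $\pi_i$ is injective on $W_{b,i}$, a selector for $S'$ produces a point of $\pi_i(W_{b,i}\cap S_A)$ from $b$, $i$ and $d-1$ further elements of $A$. Its unique preimage in $W_{b,i}$ lies in $S_A$. $\square$

As $M^0$ is a single point, families of subsets of $M^0$ have definable $d$-selectors for all $d\ge0$. This starts the inductions below.

## 3 O-minimal groups

In this section $\mathcal M$ expands an ordered group. Then the group is divisible and $\mathcal M$ has definable choice ([8], Chapters 1 and 6). We first treat closed sets, and then shrink open sets to closed ones. This order of argument is familiar from sample point algorithms in real algebraic geometry [4].

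**Lemma 3.1.** *Every definable family $(S_a)_{a\in X}$ of closed subsets of $M^m$ has a definable $m$-selector.*

*Proof.* To each $\bar a\in X^j$, for $0\le j\le m$, we attach uniformly and definably a bounded list of cells of dimension at most $m-j$. The list for the empty tuple consists of $M^m$. The list for $\bar aa$ is obtained by taking each $W$ in the list for $\bar a$ and decomposing into cells the boundary of $S_a\cap W$ relative to $W$.

Let $A$ be solvable. Take $j$ maximal such that some cell $W$ attached to a tuple in $A^j$ meets $S_A$. We claim that $W\subseteq S_A$. If not, $S_A\cap W$ is a nonempty proper closed subset of the definably connected set $W$, so it is not open in $W$. In particular $W$ is not a point, so $j<m$. As $A$ is finite, some point of $S_A\cap W$ lies in the relative boundary of $S_a\cap W$ for some $a\in A$. This contradicts the maximality of $j$.

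It remains to choose a point of each listed cell definably, and to pad short tuples by repetition. $\square$

**Theorem 3.2.** *Every definable family of subsets of $M^m$ has a definable $(m+1)$-selector.*

*Proof.* By Lemma 2.3 and induction on $m$, we may assume that each $S_a$ is open. For $\delta>0$ let
$$S_{(a,\delta)}=\Bigl\{y:\prod_{i=1}^m(y_i-\delta,y_i+\delta)\subseteq S_a\Bigr\}.$$
This is a closed subset of $S_a$. Take a definable $m$-selector for these sets, and abbreviate $\sigma((a_1,\delta),\dots,(a_m,\delta))$ to $\sigma(\bar a,\delta)$.

Let $A$ be solvable. Then $A\times\{\delta\}$ is solvable for all small $\delta$. For each such $\delta$ there are $\sigma$ and $\bar a\in A^m$ with $\sigma(\bar a,\delta)\in S_A$. There are finitely many pairs $(\sigma,\bar a)$, so by o-minimality one pair works for all sufficiently small $\delta$.

Fix a positive element $1\in M$, and put
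$$\tau_\sigma(\bar a,b)=\sup\{t\in(0,1]:\sigma(\bar a,\delta)\in S_b\text{ for all }\delta\in(0,t)\}.$$
For our pair this is defined for every $b\in A$. If $b\in A$ minimizes it, then
$$\sigma\bigl(\bar a,\tau_\sigma(\bar a,b)/2\bigr)\in S_A.$$
This point is a definable function of $(\bar a,b)$. $\square$

## 4 O-minimal structures

Now let $\mathcal M$ be arbitrary. There is no longer a common scale on which to measure how far each coordinate may move, and we replace the infinitesimal $\delta$ by definable types.

A *type* on $M^n$ is an ultrafilter of definable subsets of $M^n$. It is *definable* if $\{b:Z_b\in p\}$ is definable for every definable family $(Z_b)$. We write $(p\,t)\,\psi(t)$ to mean that the set defined by $\psi$ belongs to $p$. When $p$ is definable, this quantifier preserves definability and commutes with Boolean operations. The *product* of definable types $q_1,\dots,q_s$ is the definable type with quantifier $(q_1t_1)\cdots(q_st_s)$.

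An *end* is either the type $e^+$ generated by the intervals $(e,v)$, where $e\in M\cup\{-\infty\}$, or the type $e^-$ generated by the intervals $(v,e)$, where $e\in M\cup\{+\infty\}$. Ends are definable. For $Z\subseteq M^m$ and $y'\in M^{m-1}$, we write $Z[y']\subseteq M$ for the fiber of $Z$ over $y'$.

### 4.1 Corners

**Definition** A *lift* $\ell$ assigns a type on $M$ to each $y'\in M^{m-1}$ in one of two ways.

- For a definable $f:M^{m-1}\to M$, the lift $\ell=f$ assigns the principal type at $f(y')$.
- For a definable $f:M^{m-1}\to M\cup\{-\infty\}$, the lift $\ell=f^+$ assigns $f(y')^+$.

The unique type on $M^0$ is a *corner*. The corners of $M^m$ are the types
$$\ell(p')=\{Z:(p'y')\ Z[y']\in\ell(y')\},$$
where $p'$ is a corner of $M^{m-1}$ and $\ell$ is a lift.

Every corner is a definable type.

Let $(S_a)_{a\in X}$ be a definable family of subsets of $M^m$, with $m\geq1$. By Fact 2.2 there are uniformly definable functions $f_{a,1},\dots,f_{a,N}:M^{m-1}\to M$ whose values at $y'$ include all the boundary points of $S_a[y']$. Put $f_{a,0}=-\infty$. The *lifts of $a$* are the $f_{a,i}$ with $i\ge1$ and the $f_{a,i}^+$ with $i\ge0$.

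The next lemma refines the elimination of parameters in Section 4 of [11] by keeping track of components.

**Lemma 4.1.** *For every definable family $(S_a)_{a\in X}$ of subsets of $M^m$ there are sets $P(\bar a)$ of corners, for $\bar a\in X^m$, of bounded finite size and with the following properties. Let $A\subseteq X$ be finite and nonempty, and let $C$ be a component of $S_A$.*

1. *There are $\bar a\in A^m$ and $p\in P(\bar a)$ with $C\in p$.*
2. *Suppose that $m\geq1$, that $a\in A$, that $w$ is a boundary point of $S_a[c']$, and that $C[c']\in w^+$. Then in (1) we may take $a_1=a$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. For $a,b\in X$ and a lift $\ell$ of $a$, with underlying function $f$, let
$$T_{a,\ell,b}=\{y':S_b[y']\in\ell(y')\}.$$
If $\ell=f^+$ and $y'\in T_{a,\ell,b}$, let $g_b(y')$ be the largest $v\in M\cup\{+\infty\}$ with $(f(y'),v)\subseteq S_b[y']$. Partition $T_{a,\ell,b}$ uniformly into boundedly many sets $T_{a,\ell,b,j}$ on which $f$, and $g_b$ when it is defined, are continuous or identically infinite.

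Let $P'$ be given by the inductive hypothesis for the family of all the sets $T_{a,\ell,b,j}$. Define $P(a,b_1,\dots,b_{m-1})$ to consist of the types $\ell(p')$, where $\ell$ is a lift of $a$ and
$$p'\in P'\bigl((a,\ell,b_1,j_1),\dots,(a,\ell,b_{m-1},j_{m-1})\bigr)$$
for some $j_1,\dots,j_{m-1}$.

Given $A$ and $C$, we first find $c'$, an element $a\in A$ and a lift $\ell$ of $a$ with $C[c']\in\ell(c')$. In the situation of (2) the hypothesis supplies these. In general, take a nonempty fiber $C[c']$ and let $w$ be its infimum. This fiber is a union of components of $S_A[c']$. So $w$ is either $-\infty$ or a boundary point of $S_A[c']$, and in the latter case it is a boundary point of some $S_a[c']$. Either $w\in C[c']$ or $C[c']\in w^+$, as required.

For each $b\in A$ we have $c'\in T_{a,\ell,b,j(b)}$ for some $j(b)$. Let $C'$ be the component of $c'$ in the intersection of these sets. By induction, $C'\in p'$ for some $p'$ such that $\ell(p')\in P(a,b_1,\dots,b_{m-1})$ with all $b_i\in A$.

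If $\ell=f$, let $D$ be the graph of $f$ over $C'$. If $\ell=f^+$, let
$$D=\{(y',v):y'\in C',\ f(y')<v<\min_{b\in A}g_b(y')\}.$$
By continuity, the projection of $D$ onto $C'$ is an open map with definably connected fibers, so $D$ is definably connected. It is contained in $S_A$. It meets $C$, because $D[c']$ and $C[c']$ both belong to $\ell(c')$. Hence $D\subseteq C$. Since $D\in\ell(p')$, we conclude that $C\in\ell(p')$. $\square$

The following is the argument of Subsection 4.1 of [11], stated with cells in place of boxes.

**Lemma 4.2.** *For every definable family $(S_a)_{a\in X}$ of subsets of $M^m$ there are an integer $K$ and a definable family*
$$\mathcal E=(E_{\bar e,i}:\bar e\in X^{2m},\ i\le K)$$
*of cells and empty sets such that, for every finite nonempty $A$, the set $S_A$ is a union of sets $E_{\bar e,i}$ with $\bar e\in A^{2m}$.*

*Proof.* Again we use induction on $m$. Let $(c',c_m)\in S_A$. Each endpoint of the component of $c_m$ in $S_A[c']$ is infinite or has the form $f_{a,i}(c')$ with $a\in A$. So this component is $J[c']$, where $J\subseteq M^m$ is one of boundedly many sets uniformly definable from two elements $a,a'\in A$.

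Apply the inductive hypothesis to the family of sets $\{y':J[y']\subseteq S_b[y']\}$, indexed by $J$ and $b$. It gives a set $E'\ni c'$, defined from $a,a'$ and $2m-2$ further elements of $A$, such that
$$(c',c_m)\in J\cap(E'\times M)\subseteq S_A.$$
Now decompose the sets $J\cap(E'\times M)$ uniformly into cells. $\square$

Choosing a point in each nonempty $E_{\bar e,i}$ gives the bound $c_{\mathcal M}(m)\le2m$.

We now generalize the rule "keep the later endpoint" from the introduction. Keeping the last point of a sample in a fixed enumeration is also the basic step in the monotone compression schemes of [5]. The difficulty here is to make that point one of the $m$ points that determine the corner.

A *generalized corner* is a corner with respect to some ordering of the coordinates and one of the two orders $<$ and $>$ on $M$.

**Proposition 4.3.** *Let $(S_a)_{a\in X}$ be a definable family of open subsets of $M^m$, where $m\ge1$. Let $\mathcal E$ be as in Lemma 4.2, and let $\prec$ be any linear order on $X$. There are sets $P^*(\bar a)$ of generalized corners, for $\bar a\in X^m$, of bounded finite size and with the following property. For every solvable $A$ there are $\bar a\in A^m$, $p\in P^*(\bar a)$ and $E_{\bar e,i}\in\mathcal E$ such that*

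1. *$E_{\bar e,i}\in p$ and $E_{\bar e,i}\subseteq S_A$, and*
2. *every entry of $\bar e$ is $\preceq a_1$.*

*Proof.* Let $P^*(\bar a)$ be the union of the sets $P(\bar a)$ of Lemma 4.1, over all orderings of the coordinates and both orders on $M$.

Write $A=\{b_1\prec\dots\prec b_n\}$ and $A_j=\{b_1,\dots,b_j\}$. Fix a component $C$ of $S_A$, and let $j\geq 1$ be least such that $C$ is a component of $S_{A_j}$. We claim that $C\in p$ for some $p\in P^*(\bar a)$, where $\bar a\in A_j^m$ and $a_1=b_j$.

**Case 1.** $j=1$.

This is Lemma 4.1(1).

**Case 2.** $j>1$.

Then $C$ is properly contained in a component $C'$ of $S_{A_{j-1}}$. Both are open, being components of open sets. Since $C'$ is definably connected, some $z\in C'\setminus C$ lies in the closure of $C$. Take an open box $U$ with $z\in U\subseteq C'$.

Move from a point of $U\cap C$ to $z$, changing one coordinate at a time. This gives two points of $U$ that differ in a single coordinate, exactly one of which is in $C$. After permuting coordinates and possibly reversing the order, they are $(c',u)\in C$ and $(c',v)\notin C$ with $v<u$. As $C$ is open and definable, there is a largest $w\in[v,u]$ with $(c',w)\notin C$. Then $w<u$ and $C[c']\in w^+$.

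The point $(c',w)$ lies in the closure of the component $C$ but not in $C$, so it is not in $S_{A_j}$. It does lie in $U\subseteq S_{A_{j-1}}$, so it is not in $S_{b_j}$. Thus $w$ is a boundary point of $S_{b_j}[c']$. Lemma 4.1(2), applied to $A_j$, proves the claim.

Finally, $S_{A_j}$ is a finite union of sets $E_{\bar e,i}$ with $\bar e\in A_j^{2m}$. These are definably connected, so $C$ is the union of some of them, and one of those belongs to $p$. $\square$

This already gives an $m$-selector when $X$ is countable. Order $X$ in type at most $\omega$. Given $\bar a$ and $p$, only finitely many sets $E_{\bar e,i}\in p$ satisfy (2), and any point of their intersection will do.

### 4.2 Approximating a corner

For general $\mathcal M$ we approximate a corner by actual points. In expansions of fields and groups, Andújar Guerrero, Thomas and Walsberg [2] obtained approximations of this kind by definable curves and by definable maps of two variables. Without a group, several different cofinalities may be involved. The preorder on germs used in Lemma 4.6 also appears in [1].

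**Definition** For an infinite regular cardinal $\lambda$, a *$\lambda$-ray* is a definable type generated by a weakly decreasing sequence $(R_\xi)_{\xi<\lambda}$ of definable sets. A *ray* is a $\lambda$-ray for some $\lambda\in\Lambda(\mathcal M)$.

Ends and principal types are rays. We need the following fact from [13].

**Fact 4.4.** *In an o-minimal structure, every consistent formula over a parameter set $D$ is implied by a formula over $D$ that isolates a complete type over $D$.*

**Lemma 4.5.** *Let $\trianglelefteq$ be a definable total preorder on a nonempty definable set $\Omega\subseteq M^n$. Some ray contains $\{b'\in\Omega:b'\trianglelefteq b\}$ for every $b\in\Omega$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $\Omega(u)$ be the set of elements of $\Omega$ with first coordinate $u$. If some $\Omega(u)$ is coinitial in $\Omega$, apply the inductive hypothesis to it.

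Otherwise, the sets
$$U_b=\{u\in M:\Omega(u)\text{ has an element}\trianglelefteq b\}\qquad(b\in\Omega)$$
form a definable chain of nonempty sets with empty intersection. Let $e=\sup_b\inf U_b\in M\cup\{\pm\infty\}$. If the supremum is attained, all sufficiently small members of the chain have infimum $e$ and omit $e$, so every $U_b$ belongs to $e^+$. If it is not attained, every $U_b$ meets every interval $(v,e)$, so every $U_b$ belongs to $e^-$. In either case we have an end $q$ containing all the $U_b$.

Put
$$R_u=\{b\in\Omega:b\trianglelefteq b'\text{ for all }b'\in\Omega(u)\}.$$
This set is nonempty because $\Omega(u)$ is not coinitial. If $u\in U_b$, all its elements are $\trianglelefteq b$.

Let $u^*$ realize $q$ in an elementary extension. By Fact 4.4 there is a definable family $R'_u\subseteq R_u$ such that $R'_{u^*}$ isolates a complete type over $M\cup\{u^*\}$. Hence, for every definable $Z\subseteq M^n$, either $(q\,u)\ \emptyset\ne R'_u\subseteq Z$ or the same holds for the complement of $Z$. It follows that
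$$\{Z:(q\,u)\ R'_u\subseteq Z\}$$
is a definable type, and it contains the required sets. It is generated by the sets $\bigcup_{u\in I}R'_u$, where $I$ runs through a decreasing sequence of intervals generating $q$. So it is a ray. $\square$

**Lemma 4.6.** *Let $p$ be a generalized corner of $M^m$ and let $(Z_b)$ be a definable family of subsets of $M^m$. There are rays $q_1,\dots,q_s$ and a definable family $(Y_{\bar t})$ of subsets of $M^m$ such that, whenever $Z_b\in p$,*
$$(q_1t_1)\cdots(q_st_s)\quad\emptyset\ne Y_{\bar t}\subseteq Z_b.$$

*Proof.* Reversing the order does not change $\Lambda(\mathcal M)$, so we may assume that $p$ is a corner. We may also assume that the definable set $\Omega=\{b:Z_b\in p\}$ is nonempty. For $m=0$, take $s=0$ and $Y=M^0$. For $m>0$, write $p=\ell(p')$ and use induction.

**Case 1.** $\ell=f$.

Apply the inductive hypothesis to $p'$ and the sets $\{y':(y',f(y'))\in Z_b\}$, obtaining $Y'_{\bar t}$. Let $Y_{\bar t}$ be the graph of $f$ over $Y'_{\bar t}$.

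**Case 2.** $\ell=f^+$.

Put
$$I_b(y')=\{v>f(y'):(f(y'),v]\subseteq Z_b[y']\},\qquad Z'_{b',b}=\{y':\emptyset\ne I_{b'}(y')\subseteq I_b(y')\}.$$
For fixed $y'$ the sets $I_b(y')$ form a chain, and for $b\in\Omega$ we have $(p'y')\ I_b(y')\ne\emptyset$. So the condition $Z'_{b',b}\in p'$ defines a total preorder $b'\trianglelefteq b$ on $\Omega$. It is definable because $p'$ is.

Let $q_1$ be the ray given by Lemma 4.5. Let $q_2,\dots,q_s$ and $Y'_{\bar t}$ be given by the inductive hypothesis for $p'$ and the family $(Z'_{b',b})$. For $b'\in\Omega$ set
$$Y_{b',\bar t}=\{(y',v):y'\in Y'_{\bar t},\ v\in I_{b'}(y')\},$$
and let $Y_{b',\bar t}$ be empty for other $b'$.

Fix $b\in\Omega$. Then $(q_1b')\ b'\trianglelefteq b$. For each $b'\trianglelefteq b$ we have
$$(q_2t_2)\cdots(q_st_s)\quad\emptyset\ne Y'_{\bar t}\subseteq Z'_{b',b},$$
and the condition under these quantifiers implies $\emptyset\ne Y_{b',\bar t}\subseteq Z_b$. $\square$

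Used directly, this lemma would cost one sample point for each ray. The next two lemmas allow all the rays of the same cofinality to share one point.

If $q$ is a $\lambda$-ray and $s_\xi\in R_\xi$, then $(s_\xi)_{\xi<\lambda}$ *converges* to $q$: a definable set belongs to $q$ exactly when it contains $s_\xi$ for all large $\xi$.

**Lemma 4.7.** *If $q$ is a $\lambda$-ray, $q'$ is a $\mu$-ray and $\lambda<\mu$, then $(q\,s)(q't)\,\psi$ and $(q't)(q\,s)\,\psi$ are equivalent for every formula $\psi(s,t)$.*

*Proof.* Let $(s_\xi)_{\xi<\lambda}$ converge to $q$. Since $\mu$ is regular, any $\lambda$ members of $q'$ contain a common member of $q'$. So there is $R\in q'$ such that, for all $t\in R$ and $\xi<\lambda$,
$$\psi(s_\xi,t)\iff(q't')\,\psi(s_\xi,t').$$
By convergence, for every $t\in R$ the statement $(q\,s)\,\psi(s,t)$ is equivalent to $(q\,s)(q't')\,\psi(s,t')$. $\square$

The proof of the second part of the next lemma adapts an alternation argument of Simon [14].

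**Lemma 4.8.** *Let $q$ be a product of finitely many $\lambda$-rays.*

1. *There is a set $T$ with $|T|\le\lambda$ such that any fewer than $\lambda$ members of $q$ have a common point in $T$.*
2. *For every definable family $(F_b)$ there is a sequence $(t_\xi)_{\xi<\lambda}$ such that each $F_b\in q$ contains $t_\xi$ for all large $\xi$.*

*Proof.* For (1), choose a sequence converging to each factor, and let $T$ be the product of their ranges. Suppose we are given fewer than $\lambda$ members of $q$. By regularity, there is a term of the first sequence over which the fibers of all these sets belong to the product of the remaining factors. Fix that term and continue with the next factor.

For (2), take $n$ greater than the VC dimension of $(F_b)$. For $\eta\in\{0,1\}^n$, let $\theta_\eta(s_1,\dots,s_n)$ say that there is $b$ such that $s_i\in F_b$ exactly when $\eta_i=1$. No tuple satisfies all the $\theta_\eta$, so we may fix $\eta$ with
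$$(q\,s_1)\cdots(q\,s_n)\ \neg\theta_\eta.$$
Call $(s_1,\dots,s_i)\in T^i$ *good* if $(q\,s_{i+1})\cdots(q\,s_n)\,\neg\theta_\eta$ holds of it. The empty tuple is good. If $\bar s$ is good and has length $i<n$, then
$$G(\bar s)=\{s_{i+1}:(q\,s_{i+2})\cdots(q\,s_n)\ \neg\theta_\eta\}$$
belongs to $q$, and every point of $T\cap G(\bar s)$ extends $\bar s$ to a good tuple.

List the good tuples of length less than $n$ as $(\bar s^{\,\zeta})_{\zeta<\lambda}$, allowing repetition. By (1) we can choose
$$t_\xi\in T\cap\bigcap_{\zeta\le\xi}G(\bar s^{\,\zeta}).$$

Suppose that $F_b\in q$ but $t_\xi\notin F_b$ for unboundedly many $\xi$. Let $\bar s$ be a good tuple of length less than $n$. By (1) it has a good extension by a point of $F_b$. It also has a good extension by a point outside $F_b$, namely a suitable late $t_\xi$. We can therefore build a good $n$-tuple on which $F_b$ has the pattern $\eta$. This tuple satisfies both $\theta_\eta$ and $\neg\theta_\eta$, a contradiction. $\square$

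### 4.3 The compression

**Theorem 4.9.** *If $r=r(\mathcal M)$ is finite, then every definable family $(S_a)_{a\in X}$ of subsets of $M^m$ has an $(m+r)$-selector.*

*Proof.* By Lemma 2.3 and induction on $m$, we may assume that the $S_a$ are open. Let $\mu=|M|$, and let $\lambda_1,\dots,\lambda_r$ be the members of $\Lambda(\mathcal M)$ below $\mu$. Well-order $X$ by $\prec$ in type at most $\mu$. Take $\mathcal E$ and $P^*$ as in Proposition 4.3, and number the members of each $P^*(\bar a)$.

We first make some choices that do not depend on the sample. For each $\bar a\in X^m$ and $p\in P^*(\bar a)$, apply Lemma 4.6 to $p$ and $\mathcal E$. Use Lemma 4.7 to collect the rays belonging to each cardinal. We obtain types $q_0,\dots,q_r$ and a definable family $(Y_{\bar t})$ such that
$$(q_0t_0)(q_1t_1)\cdots(q_rt_r)\quad\emptyset\ne Y_{\bar t}\subseteq E\qquad\text{for all }E\in\mathcal E\cap p.$$
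For $i\ge1$, the type $q_i$ is a possibly empty product of $\lambda_i$-rays. If $\mu\in\Lambda(\mathcal M)$, then $q_0$ is a product of $\mu$-rays. Otherwise $q_0$ is the empty product and $t_0$ is the empty tuple.

Fewer than $\mu$ of the sets $E_{\bar e,i}$ have all entries of $\bar e$ at or before $a_1$. By Lemma 4.8(1) we can fix $t_0$, depending only on $\bar a$ and $p$, such that
$$(q_1t_1)\cdots(q_rt_r)\quad\emptyset\ne Y_{\bar t}\subseteq E$$
for each of these sets $E$ that belongs to $p$.

For $1\le i\le r$ and each value of $(t_1,\dots,t_{i-1})$, consider the definable family
$$F_b=\{t_i:(q_{i+1}t_{i+1})\cdots(q_rt_r)\ \ \emptyset\ne Y_{\bar t}\subseteq S_b\}\qquad(b\in X).$$
Fix a sequence for $q_i$ and this family as in Lemma 4.8(2). When $F_b\in q_i$, let $\xi(b)$ be the least index from which the sequence stays in $F_b$. Finally, fix a point in each nonempty $Y_{\bar t}$.

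Now let $A$ be solvable, and take $\bar a$, $p$ and $E=E_{\bar e,i}$ from Proposition 4.3. We choose $t_1,\dots,t_r$ in turn so that, for $0\le i\le r$,
$$(q_{i+1}t_{i+1})\cdots(q_rt_r)\quad\emptyset\ne Y_{\bar t}\subseteq S_b\qquad\text{for all }b\in A.\tag{$*_i$}$$
Statement $(*_0)$ holds by the choice of $t_0$, since $E\subseteq S_A$. Statement $(*_{i-1})$ says that $F_b\in q_i$ for all $b\in A$. Choose $b_i\in A$ with $\xi(b_i)$ maximal, and let $t_i$ be the term of the fixed sequence with index $\xi(b_i)$. Then $t_i\in F_b$ for all $b\in A$, which is $(*_i)$.

By $(*_r)$, the fixed point of $Y_{\bar t}$ lies in $S_A$. It is determined by the $m+r$ elements $\bar a,b_1,\dots,b_r$ of $A$ together with the position of $p$ in $P^*(\bar a)$. There are boundedly many positions, so we have an $(m+r)$-selector. $\square$

**Corollary 4.10.** *We have $c_{\mathcal M}(m)\le m+\min(m,r(\mathcal M))$. In particular, $c_{\mathcal M}(m)\le m+k$ if $|M|\le\aleph_k$ with $k$ finite, and $c_{\mathcal M}(m)\le m$ if $\mathcal M$ is saturated.*

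*Proof.* Combine Proposition 2.1, Lemma 4.2 and Theorem 4.9. There are only $k$ infinite cardinals below $\aleph_k$. In a saturated structure, no end is generated by fewer than $|M|$ intervals. $\square$

## 5 Lower bounds

Let $\mathcal H_m$ be the family of subsets of $M^m$ given by the constraints
$$y_i>x,\qquad y_i<x,\qquad y_i=x\qquad(1\le i\le m,\ x\in M).$$
The $3m$ kinds of constraint can be coded by equalities among additional index variables. So $\mathcal H_m$ is defined by one quantifier-free formula in the language of order.

**Definition** A linear order $L$ is *$\lambda$-crowded* if, whenever a set $F(x)\subseteq L$ of size less than $\lambda$ is assigned to each $x\in L$, there are $u<v$ in $L$ such that $(u,v)$ is disjoint from $F(u)\cup F(v)$.

**Lemma 5.1.**

1. *An uncountable dense order without endpoints that has a countable dense subset is $\omega$-crowded.*
2. *For every infinite regular $\lambda$, the lexicographic order $\mathbb Z^\lambda$ is $\lambda$-crowded.*

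*Proof.* For (1), assign to each $x$ an interval with endpoints in the countable dense set, containing $x$ and no point of $F(x)\setminus\{x\}$. Two points $u<v$ receive the same interval, and they are as required.

For (2), choose $h(x)<\lambda$ such that no element of $F(x)\setminus\{x\}$ agrees with $x$ below $h(x)$. Suppose that $u<v$ satisfy $h(u)=h(v)=\xi$ and agree below $\xi$. Then everything between them also agrees with them below $\xi$, and we are done.

If there is no such pair, each $s\in\mathbb Z^\xi$ has at most one extension $y$ with $h(y)=\xi$. Define $x\in\mathbb Z^\lambda$ recursively, making $x(\xi)$ different from $y(\xi)$ whenever $x|_\xi$ has such an extension $y$. At $\xi=h(x)$ that extension is $x$ itself, a contradiction. $\square$

**Proposition 5.2.** *Let $m\geq 1$ and $0\le r\le m$. Suppose that $M$ has convex subsets $L_1,\dots,L_r$ and that $\lambda_1,\dots,\lambda_r$ are infinite cardinals such that $L_i$ is $\lambda_i$-crowded and $|L_j|<\lambda_i$ whenever $j<i$. Then $\mathcal H_m$ has no $(m+r-1)$-selector.*

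*Proof.* Suppose there is one, and put $d=m+r-1$. Fix one index for each constraint. For a set $B$ of $d$ constraints, let $O(B)$ be the set of values of the selector's functions on $B^d$. There is an integer $K$ with $|O(B)|\le K$ for all $B$. Fix a finite $W\subseteq M$ with $|W|>mK$.

We consider systems of $m+r$ constraints of the form
$$u_i<y_i<v_i\quad(i\le r),\qquad y_i=w_i\quad(r<i\le m),\tag{1}$$
where $u_i<v_i$ lie in $L_i$ and $w_i\in W$. Each such system is solvable. Hence it has a solution in $O(B)$ for some $B$ obtained by deleting one of its constraints.

We choose the pairs $(u_i,v_i)$ for $i=r,r-1,\dots,1$ in turn. Suppose the pairs with index greater than $i$ have been chosen. For $x\in L_i$, consider all sets $B$ consisting of

- the two chosen inequalities on $y_j$, for each $j$ with $i<j\le r$;
- any two inequalities $u<y_j<v$ with $u,v\in L_j$, for each $j<i$;
- any equation $y_j=w_j$ with $w_j\in W$, for each $j>r$;
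- one of the inequalities $y_i>x$ and $y_i<x$.

There are fewer than $\lambda_i$ such sets. Let $F(x)$ consist of the elements of $L_i$ that occur as the $i$-th coordinate of a point of $O(B)$ for one of them. Then $|F(x)|<\lambda_i$. Choose $u_i<v_i$ in $L_i$ such that $(u_i,v_i)$ misses $F(u_i)\cup F(v_i)$.

With all the pairs fixed, let $\bar w\in W^{m-r}$. Suppose $B$ is obtained from (1) by deleting an inequality on $y_i$. Then $B$ was considered in the definition of $F(u_i)$ or of $F(v_i)$. Since $L_i$ is convex, no point of $O(B)$ has its $i$-th coordinate in $(u_i,v_i)$.

So for each $\bar w$, a solution of (1) lies in some $O(B)$ obtained by deleting an equation. If $r=m$, this is already absurd. If $r<m$, then as $\bar w$ varies there are $(m-r)|W|^{m-r-1}$ such sets $B$. Different tuples $\bar w$ need different solutions, so
$$|W|^{m-r}\le K(m-r)|W|^{m-r-1}.$$
This contradicts the choice of $W$. $\square$

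**Corollary 5.3.** *In no o-minimal structure does $\mathcal H_m$ have a definable $m$-selector.*

*Proof.* Follow the preceding proof with $r=1$ and $L_1=M$. The finite sets $F(x)$ are now uniformly definable. Let $g^+(x)$ and $g^-(x)$ be the nearest elements of $F(x)\cup\{\pm\infty\}$ strictly above and strictly below $x$. Choose $u$ in an open interval on which $g^-$ is continuous or identically infinite. For $v>u$ close enough to $u$, we have $v<g^+(u)$ and $g^-(v)<u$. Thus $(u,v)$ misses $F(u)\cup F(v)$, which is all that the proof required of crowdedness. $\square$

We can now finish the proofs of the main theorems. Theorem 1.1 follows from Corollary 4.10 and the case $r=0$ of Proposition 5.2. Theorem 1.3 follows from Theorem 3.2 and Corollary 5.3.

*Proof of Theorem 1.2.* In (1) we have $\Lambda(\mathcal M)=\{\omega\}$ and $r(\mathcal M)=1$, so $c_{\mathcal M}(m)\le m+1$. Lemma 5.1(1) and Proposition 5.2 give the reverse inequality.

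For (2), take $(\mathbb Q,<)$ if $r=0$. If $r\geq1$, put $\lambda_1=\omega$ and $\lambda_{i+1}=(2^{\lambda_i})^+$, and let $M$ be the ordered sum
$$\mathbb Z^{\lambda_1}+\mathbb Z^{\lambda_2}+\dots+\mathbb Z^{\lambda_r}.$$
This is a dense linear order without endpoints, and hence is o-minimal. Its two infinite ends have cofinality $\omega$. At a point of $\mathbb Z^{\lambda_i}$ both ends have cofinality $\lambda_i$, as one sees by adding $\pm1$ to later and later coordinates. Thus $\Lambda(\mathcal M)=\{\lambda_1,\dots,\lambda_r\}$. All these cardinals are below $|M|=2^{\lambda_r}$, so $r(\mathcal M)=r$.

Corollary 4.10 gives the upper bound. Lemma 5.1(2) and Proposition 5.2, applied to the first $\min(m,r)$ summands, give the lower bound. $\square$

## 6 Discussion

The extra point needed over the reals cannot be detected by counting traces on finite sets. A semialgebraic family with rational coefficients has the same finite patterns over $\mathbb R$ as over the real algebraic numbers, and over the latter field $m$ points suffice. This distinguishes our lower bounds from those of [10], which already hold on finite domains.

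Theorem 1.1 gives the best bound in terms of $m$ and $r(\mathcal M)$, but it is not an equality for every structure. Consider the group of finitely supported real sequences, ordered lexicographically. It has $r(\mathcal M)=1$. Nevertheless $c_{\mathcal M}(1)=1$: given $u<v$, keep the endpoint whose support extends further, and change it in the next coordinate. We do not know whether $c_{\mathcal M}(m)$ always depends only on $(M,<)$.

It would also be of interest to find the least cardinality of a structure with $c_{\mathcal M}(m)=2m$. By Corollary 4.10 it is at least $\aleph_m$. Under the generalized continuum hypothesis, the example in Section 5 has cardinality $\aleph_{2m-1}$.
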